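\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{The Step Size Limit of Diffusion $l_0$-LMS for Compressive Sensing with Reused Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion $l_0$-LMS reconstructs a sparse vector of length $N$ from $M$ measurements spread over $P$ nodes, each of which cycles through its own $L=M/P$ rows. Its known step size bounds can differ by a factor close to $P$, and they treat every reused row as a fresh independent sample. In this paper we remove that assumption. For a Gaussian measurement matrix and any reversible combination rule, we prove stability up to the step size $M/(N\beta)$, apart from an explicit fluctuation term. Here $\beta$ is determined by the $L$-step random walk on the network. When the fluctuations are small we prove divergence just above this value, so the leading constant is exact. With lazy Metropolis weights the limit is $(2+o(1))PM/N$ on every connected graph if $P^3\log N=o(M)$. The exponent $3$ is optimal: on larger rings, adding nodes lowers the limit. On bounded-degree expanders the linear gain lasts until $P$ is about $\sqrt N$, and no further. We also show that the earlier sufficient condition can fail for reused data, and that every stable step size recovers a sufficiently sparse signal.
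\end{abstract}

\section{Introduction}

Compressive sensing (CS) recovers a sparse vector $x\in\mathbb R^N$ from $M\le N$ linear measurements \cite{donoho}. In large problems the measurement matrix may not fit in one processor. Jin, Gu and Mei \cite{jin} proposed to read it one row at a time with the $l_0$-LMS filter. Building on sparse diffusion adaptation \cite{dilorenzo}, He, Wang, Wang and Chen \cite{he} spread the rows over $P$ nodes and obtained the diffusion $l_0$-LMS (D$l_0$-LMS) algorithm.

Cooperation speeds up this algorithm because it permits a larger step size. The main bound of \cite[Prop.~2]{he} is
\begin{equation}\label{old}
\frac{2M}{(N+1)\zeta+1}\le\mu_{\rm ind}\le\frac{2PM}{P+N+1},
\end{equation}
where $\zeta$ is the largest entry of $S^TS$ and $S$ holds the adaptation weights. The right end is shown there to be attained by the complete graph. Two questions remain. First, if nodes do not exchange rows ($S=I$), the two ends differ by a factor of about $P$, whatever the graph. Second, $\mu_{\rm ind}$ is the mean-square limit of a model in which the current row is independent of the current estimate. In the algorithm itself each row returns every $L=M/P$ iterations. For that recursion \cite[Prop.~1]{he} gives only an eigenvalue test on a $PN\times PN$ matrix, and the experiments in \cite{he} find limits far below $\mu_{\rm ind}$ when $L$ is small.

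The closest later work is that of Vogels, Hendrikx and Jaggi \cite{vogels}. They solve the independent Gaussian model on regular networks through an effective number of neighbours, and derive large admissible steps for convex losses. Their samples are fresh, as in the recent analyses \cite{versini,takezawa}. Results on decentralized random reshuffling \cite{yuan,huang} do allow reuse, but require small steps restricted by the spectral gap. Relaxation beyond the single-node limit has been observed and proved for a distributed Kaczmarz method \cite{hegde,borgard}, which pools all estimates at the root of a tree in every sweep.

In this paper we analyze the cyclic recursion itself. Let $\mu_{\max}$ be its stability limit. Our main result, Theorem~\ref{main}, gives explicit conditions under which
\begin{equation*}
\mu_{\max}=(1+o(1))\frac{M}{N\beta}.
\end{equation*}
For $S=I$, even $L$ and a reversible combination matrix $A$,
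\begin{equation*}
\beta=\max_k\big[A^L(I+A^L)^{-1}\big]_{kk}.
\end{equation*}
Thus the limit is set by how much of a correction is still at its node of origin when the same row is read again. Theorem~\ref{mix} treats networks that mix within one pass, reversible or not, at any ratio $M/N\le1$. Theorem~\ref{barrier} gives a ceiling for sparse networks, and Theorem~\ref{recover} turns stability into sparse recovery. To our knowledge these are the first matching bounds on the step size of diffusion LMS with cyclically reused data.

Several ingredients come from earlier work. Our energy identity is in the spirit of the Ostrowski--Reich theorem \cite{varga} and the feedback analysis of adaptive filters \cite{rupp}. The decoupling in Lemma~\ref{conc} is the one used for masked covariance matrices in \cite{levina}. The descent argument in Theorem~\ref{recover} follows the analysis of zero-point attracting projection \cite{wang,chengu}.

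Section II recalls the algorithm, and Section III states the results. Section IV evaluates them on specific networks, and Section V concludes. The proofs of the results in Section III are in the appendices.

\section{Diffusion $l_0$-LMS for Compressive Sensing}

Let $y=\Theta x+v$, where $\Theta\in\mathbb R^{M\times N}$ has full row rank, $v$ is noise, $M=PL\le N$ and $N\ge3$. Each node stores $L$ rows and reads them in a fixed cyclic order. At time $i=0,1,\dots$, node $k$ uses the row $u_k(i)^T$ and its measurement $d_k(i)=u_k(i)^Tx+v_k(i)$, so that $u_k(i+L)=u_k(i)$. The adapt-then-combine algorithm of \cite{he} is
\begin{equation}\label{alg}
\begin{aligned}
\psi_k(i+1)&=w_k(i)+\mu\xi z_\delta(w_k(i))\\
&\quad+\mu\sum_l s_{lk}\big(d_l(i)-u_l(i)^Tw_k(i)\big)u_l(i),\\
w_k(i+1)&=\sum_l a_{lk}\psi_l(i+1).
\end{aligned}
\end{equation}
The zero attractor $z_\delta(t)=-\delta\operatorname{sgn}(t)(1-\delta|t|)_+$ acts entrywise. As in \eqref{old}, $S=(s_{lk})$ is doubly stochastic and $A=(a_{lk})$ is column stochastic. Both are supported on the neighbourhoods $\mathcal N_k$, where $k\in\mathcal N_k$. We assume that $A$ is primitive, as it is on a connected network with positive weights and self-weights.

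Unmarked norms are Euclidean or spectral, and $\rho$ is the spectral radius. The letters $c,C,C_0,C_1$ denote positive absolute constants, which may change between occurrences.

\section{Convergence Analysis}

We first write the error recursion and give a stability criterion for a fixed matrix. We then locate the step size limit for Gaussian matrices, and finally treat the regularization term.

\subsection{Error recursion}

Let $\pi$ be the probability vector with $A\pi=\pi$. Put $\Pi=\diag(\pi)$, $\phi=(\sqrt{\pi_k})_k$ and
\begin{equation*}
W=\Pi^{1/2}A^T\Pi^{-1/2},\quad J=\phi\phi^T,\quad R=W-J.
\end{equation*}
Then $JR=RJ=0$, $\rho(R)<1$ and $W^t=J+R^t$ for $t\ge1$. We call $A$ \emph{reversible} if $W$ is symmetric. This includes Metropolis weights and the averaging weights used in \cite{he}. We write $\cW,\cJ,\cR$ for $W\otimes I_N$, $J\otimes I_N$, $R\otimes I_N$.

Let $T_l=\diag(s_{l1},\dots,s_{lP})$, so that $\sum_lT_l=I$. Define
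\begin{equation*}
\omega=\frac{\mu N}{M},\qquad B_i=\sqrt{\frac MN}\,\col\{T_l^{1/2}\otimes u_l(i)^T\}_{l=1}^P.
\end{equation*}
By \eqref{alg}, the error $f(i)=\col\{\sqrt{\pi_k}(w_k(i)-x)\}$ obeys
\begin{equation}\label{rec}
f(i+1)=\cW(I-\omega B_i^TB_i)f(i)+\mu\cW\nu(i),
\end{equation}
where $\nu_k(i)=\sqrt{\pi_k}\,[\sum_ls_{lk}v_l(i)u_l(i)+\xi z_\delta(w_k(i))]$. The forcing $\nu(i)$ is bounded uniformly in the state. One pass of the unforced recursion is the matrix
\begin{equation*}
\Gamma=\cW(I-\omega B_{L-1}^TB_{L-1})\cdots\cW(I-\omega B_0^TB_0).
\end{equation*}

Each factor preserves $\mathbb R^P\otimes\ker\Theta$ and $\mathbb R^P\otimes\row\Theta$. On the first space $\Gamma=\cW^L$. We call the step size \emph{stable} if $\Gamma$ has spectral radius below one on the second space. This is exactly the condition $|\lambda_{N-M+1}|<1$ of \cite[Prop.~1]{he}. Set
\begin{equation*}
\omega_{\max}=\sup\{\omega_0:\text{ every }\omega\in(0,\omega_0)\text{ is stable}\}
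\end{equation*}
and $\mu_{\max}=M\omega_{\max}/N$. If $\rho(\Gamma)>1$, then \eqref{alg} diverges from suitable initial states for every $\xi$, because the forcing is bounded.

\subsection{Sufficient condition for a deterministic measurement matrix}

For a sequence $Y=(Y_t)_{t\in\mathbb Z}$ of $P\times P$ matrices and $m\in\mathbb Z$, define the $MP\times MP$ block matrix
\begin{equation*}
\cK_m[Y]=\big[B_r(Y_{mL+r-s}\otimes I_N)B_s^T\big]_{r,s=0}^{L-1}.
\end{equation*}
Call a sequence $(Z_t)$ \emph{positive} if every finite block Toeplitz matrix $[Z_{i-j}]$ is positive semidefinite.

\begin{proposition}\label{energy}
Let $\Lambda_0=0$, and let $\Lambda_t=W^t$ and $\Lambda_{-t}=(W^t)^T$ for $t\ge1$. Suppose that $\Lambda_t=J+Z_t+Y_t$ for all $t$, with $Z$ positive. Then $\omega>0$ is stable whenever
\begin{equation*}
\frac\omega2\sum_{m\in\mathbb Z}\|\cK_m[Y]\|<1.
\end{equation*}
\end{proposition}
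\begin{IEEEproof}See Appendix A.\end{IEEEproof}

The positive part $Z$ does not appear in the condition. A suitable choice of $Z$ will absorb the long memory of the network, so that no spectral gap is needed.

\subsection{Step size limit for random measurement matrices}

In this subsection and in Section IV, $\Theta$ has independent $\mathcal N(0,1/M)$ entries. It is drawn once and then reused. For a $P\times P$ matrix $Y$, put
\begin{equation*}
\cT(Y)=\diag\{T_l^{1/2}YT_l^{1/2}\}_{l=1}^P,\qquad\|Y\|_S=\|\cT(Y)\|.
\end{equation*}
On positive semidefinite matrices this seminorm is monotone and at most $\max_kY_{kk}$, with equality if $S=I$. Let $q_{\min}$ and $q_{\max}$ be the extreme entries of the probability vector $q=S\pi$. Then $\|J\|_S=q_{\max}\ge1/P$. Define
\begin{equation*}
g=\Big\|J+\frac12\sum_{t=1}^L\big(R^t(R^t)^T+(R^t)^TR^t\big)\Big\|_S.
\end{equation*}
For reversible $A$, with $|W|=(W^2)^{1/2}$, define also
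\begin{equation*}
\beta=\big\||W|^L(I+|W|^L)^{-1}\big\|_S,\qquad h=\Big\|\sum_{t=1}^LW^{2t}\Big\|_S.
\end{equation*}
These quantities involve only $P\times P$ matrices. Since $2\beta\ge q_{\max}\ge1/P$, we have
\begin{equation}\label{gh}
1/P\le g\le h\le g+Lq_{\max}\le g+4M\beta^2.
\end{equation}

\begin{theorem}\label{main}
Let $A$ be reversible. With probability at least $1-N^{-2}$, both of the following hold.

(a) The limit satisfies
\begin{equation*}
\omega_{\max}\ge\frac1{\beta+C\sqrt{g\log N/N}}.
\end{equation*}

(b) Suppose that $W^L\succeq0$ and
\begin{equation*}
\tau:=C\Big(\frac{h\log^3N}{N\beta^2}\Big)^{1/4}\le1.
\end{equation*}
Then $\rho(\Gamma)>1$ for all $\omega\in[(1+\tau)/\beta,\,2/\beta]$. In particular, $\omega_{\max}\le(1+\tau)/\beta$.
\end{theorem}
\begin{IEEEproof}See Appendices B and C.\end{IEEEproof}

The condition $W^L\succeq0$ holds if $L$ is even or if all $a_{kk}\ge1/2$. Under it, $\mu_{\max}=(1+o(1))M/(N\beta)$ whenever $h\log^3N=o(N\beta^2)$. By \eqref{gh}, it suffices that $M$ and $g/\beta^2$ are both $o(N/\log^3N)$.

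The next theorem allows $M$ proportional to $N$ on well-mixing networks, and does not need reversibility.

\begin{theorem}\label{mix}
Let $\epsilon=\|R^L\|+\sqrt{g\log N/N}$, and suppose that $\epsilon\le cq_{\min}$. With probability at least $1-N^{-2}$,
\begin{equation*}
\frac2{q_{\max}+C\epsilon}\le\omega_{\max}\le\frac2{q_{\min}-C\epsilon}.
\end{equation*}
In particular, if $A$ is doubly stochastic, then
\begin{equation*}
\mu_{\max}=\frac{2PM}{N}\big(1+O(P\epsilon)\big).
\end{equation*}
\end{theorem}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

A fluctuation term of order $N^{-1/2}$ cannot be dropped from these bounds, as the following ceiling shows.

\begin{theorem}\label{barrier}
Let each row of $SA^TS^T$ have at most $d$ nonzero entries. Suppose that $L\ge\log N$ and $\tr A^L\ge1$. For each fixed $\omega\ge C\sqrt{dN}$, we have $\rho(\Gamma)>1$ with probability at least $1-N^{-2}$. In particular, $\omega_{\max}\le C\sqrt{dN}$ with this probability.
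\end{theorem}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

The trace condition is automatic if $W^L\succeq0$.

\subsection{Effect of regularization and noise}

Stability says nothing about the error in $\ker\Theta$, which the zero attractor must remove. It does so at every stable step size.

\begin{theorem}\label{recover}
Suppose that $\|\chi\|_1\ge\kappa\|\chi\|$ for all $\chi\in\ker\Theta$. Let $x\ne0$ be $K$-sparse, let $\delta>0$, and assume that
\begin{equation*}
\gamma:=\kappa-2\sqrt K-\delta\|x\|>0.
\end{equation*}
Let $\mu$ be stable. There are $c_*,C_*>0$, depending only on $\Theta,A,S,\mu,\delta,\kappa,x$, with the following property. If $\xi>0$ and $\xi+\|v\|\le c_*$, then \eqref{alg} started from zero satisfies
\begin{equation*}
\max_k\|w_k(i)-x\|\le C_*(\xi+\|v\|)\quad\text{for all }i\ge\frac{3\|x\|}{\mu\xi\delta\gamma}.
\end{equation*}
\end{theorem}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

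For Gaussian $\Theta$, the Kashin--Garnaev--Gluskin bound gives $\kappa=c\sqrt{M/\log(eN/M)}$ with probability at least $1-2e^{-cM}$ \cite[Chs.~9--10]{foucart}. Hence $M\ge C(K+\delta^2\|x\|^2)\log(eN/M)$ measurements suffice. The iteration count is inversely proportional to $\mu$, which agrees with the scaled learning curves reported in \cite{he}.

\section{Examples}

Here $N\to\infty$, and all statements about $\omega_{\max}$ hold with probability tending to one.

\subsection{Arbitrary connected graphs}

Let $n_k=|\mathcal N_k|$. Use the lazy Metropolis weights, that is, $a_{lk}=1/(2\max\{n_k,n_l\})$ for adjacent $k\ne l$. Then, for every $S$,
\begin{equation}\label{allgraphs}
P^3\log N=o(M)\ \Longrightarrow\ \mu_{\max}=(2+o(1))\frac{PM}N.
\end{equation}
So the right end of \eqref{old} is asymptotically attained on every connected graph, with reused data and even with $S=I$.

To prove this we use a standard path argument (see \cite{olshevsky}). Here $W=A\succeq0$. Along a shortest path $\sum n_k\le3P$, so the reciprocals of its edge weights sum to at most $12P$. By Cauchy--Schwarz, every $b\perp\mathbf1$ satisfies
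\begin{equation*}
b_k^2\le\max_l(b_k-b_l)^2\le12P\,b^T(I-W)b.
\end{equation*}
Summing over $k$ gives $\|R\|\le1-1/(12P^2)$. Taking for $b$ the $k$th column of the pseudoinverse $(I-W)^+$ gives $[(I-W)^+]_{kk}\le12P$. Since $\sum_{t\ge1}R^{2t}\preceq(I-W)^+$, we get $g\le13P$. Therefore
\begin{equation*}
P\epsilon\le Pe^{-M/(12P^3)}+\sqrt{13P^3\log N/N}\to0,
\end{equation*}
and Theorem~\ref{mix} applies.

\subsection{Rings}

Take the same weights on a ring, with $S=I$. The matrix $W$ is circulant with eigenvalues $(2+\cos(2\pi j/P))/3$, so $(W^t)_{kk}\asymp P^{-1}+t^{-1/2}$. Hence $\beta\asymp P^{-1}+L^{-1/2}$, $h\asymp L\beta$ and $h/\beta^2\asymp\min\{M,L^{3/2}\}$. If this minimum is $o(N/\log^3N)$, Theorem~\ref{main} gives
\begin{equation*}
\omega_{\max}=\frac{1+o(1)}\beta\asymp\min\Big\{P,\sqrt{M/P}\Big\}.
\end{equation*}
If moreover $1\ll L\ll P^2$, a Riemann sum gives
\begin{equation*}
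\beta\sqrt L\to\frac1{2\pi}\int_{\mathbb R}\frac{ds}{1+e^{s^2/6}}\approx0.418,
\end{equation*}
so $\omega_{\max}\approx2.39\sqrt{M/P}$.

The limit thus peaks at $P\asymp M^{1/3}$ and then falls. This shows that the exponent $3$ in \eqref{allgraphs} is optimal. With independent samples, by contrast, the benefit of a larger ring only saturates \cite{vogels}.

\subsection{Expanders}

Let the degrees be bounded. Let $A$ be symmetric and positive semidefinite with $\|R\|\le1-\alpha$ for a fixed $\alpha>0$, and let $L\ge\alpha^{-1}\log N$. Then $g\le1+1/\alpha$, $\|R^L\|\le1/N$ and $\beta\le1/(2P)+1/N$. If $P^2\log N=o(N)$, Theorem~\ref{mix} gives $\omega_{\max}=(2+o(1))P$. If $P^2\log N\gtrsim N$, Theorems~\ref{main}(a) and~\ref{barrier} give
\begin{equation*}
\sqrt{N/\log N}\lesssim\omega_{\max}\lesssim\sqrt N.
\end{equation*}

\subsection{Failure of the independence bound}

Let $P=2$ and
\begin{equation*}
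A=\begin{bmatrix}0.9&0.9\\0.1&0.1\end{bmatrix},\qquad S=\begin{bmatrix}3/4&1/4\\1/4&3/4\end{bmatrix}.
\end{equation*}
Then $\zeta=5/8$, so for large $N$ the left end of \eqref{old} admits every fixed $\omega<16/5$. However, $W=J$, $\beta=0.35$ and $h=0.7L$. If $M\log^3N=o(N)$, Theorem~\ref{main} gives $\omega_{\max}\to20/7$, and $\rho(\Gamma)>1$ at $\omega=3$. The sufficient condition of the independence model can therefore fail for \eqref{alg}, even when the number of rows per node tends to infinity.

\section{Conclusion}

We have located the step size limit of D$l_0$-LMS without the independence assumption. Under the conditions of Theorem~\ref{main} it is $M/(N\beta)$ to leading order. On doubly stochastic networks with $P\epsilon\to0$ it is $2PM/N$. Below the limit, the algorithm recovers sufficiently sparse signals.

The exact constant remains open when the fluctuations are comparable to $\beta$. This includes expanders with $P\gtrsim\sqrt N$, and fixed networks with nonuniform $S\pi$ and $M\asymp N$. We have not treated unequal partitions or the mini-batch variant, and the constants in Theorem~\ref{recover} depend on the instance.

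\appendices

\section{Proof of Proposition~\ref{energy}}

Run \eqref{rec} with $\nu=0$ and $f(0)\in\mathbb R^P\otimes\row\Theta$. Put $e(i)=B_if(i)$ and $b(i)=B_i^Te(i)$. Then $\|e(i)\|^2=b(i)^Tf(i)$ and
\begin{equation}\label{unroll}
f(i)=\cW^if(0)-\omega\sum_{j<i}\cW^{i-j}b(j).
\end{equation}
Let $n$ be a multiple of $L$. Put $E_n^2=\sum_{i<n}\|e(i)\|^2$ and $\bar b=\cJ\sum_{i<n}b(i)$. Multiplying \eqref{unroll} by $b(i)^T$ and summing gives
\begin{align*}
E_n^2={}&\bar b^Tf(0)+\sum_{i<n}b(i)^T(\cW^i-\cJ)f(0)\\
&-\frac\omega2\sum_{i,j<n}b(i)^T(\Lambda_{i-j}\otimes I)b(j).
\end{align*}
Since $W^i-J$ decays geometrically, the second term is at most $C'E_n$, with $C'$ independent of $n$.

Split the double sum according to $\Lambda=J+Z+Y$. The part $J$ contributes $\|\bar b\|^2$, and the part $Z$ is nonnegative. The part $Y$ is the quadratic form of the block Toeplitz matrix $[\cK_{a-a'}[Y]]_{a,a'}$ at $\col\{e(i)\}$. This matrix has norm at most $\sum_m\|\cK_m[Y]\|$. Finally, $\bar b^Tf(0)-\frac\omega2\|\bar b\|^2\le\|f(0)\|^2/(2\omega)$. Hence
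\begin{equation*}
\Big(1-\frac\omega2\sum_m\|\cK_m[Y]\|\Big)E_n^2\le C'E_n+\frac{\|f(0)\|^2}{2\omega}.
\end{equation*}
So $E_n$ is bounded, and $e(i)$ and $b(i)$ tend to zero.

By \eqref{unroll} and $\rho(R)<1$, we get $(I-\cJ)f(i)\to0$. Write $\cJ f(i)=\phi\otimes\bar f(i)$. Then $\bar f(i+1)-\bar f(i)\to0$ and $B_i(\phi\otimes\bar f(i))\to0$. As $T_l^{1/2}\phi\ne0$, the latter gives $u_l(i)^T\bar f(i)\to0$ for each $l$. Every row occurs in any $L$ consecutive steps, so $\Theta\bar f(i)\to0$. Since $\bar f(i)\in\row\Theta$, we conclude that $f(i)\to0$. This holds for every such $f(0)$, which proves stability.

\section{Proof of Theorem~\ref{main}(a)}

Put $p=\lceil8\log N\rceil$ and $\|X\|_{(p)}=(\E\|X\|^p)^{1/p}$. By Markov's inequality,
\begin{equation}\label{markov}
\Pr\{\|X\|>e\|X\|_{(p)}\}\le N^{-8}.
\end{equation}

\begin{lemma}\label{conc}
For a deterministic sequence $Y$, we have $\E\cK_m[Y]=I_L\otimes\cT(Y_{mL})$. The deviation $\Delta_m[Y]=\cK_m[Y]-\E\cK_m[Y]$ satisfies
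\begin{gather*}
\|\Delta_m[Y]\|_{(p)}\le C\sigma_m\sqrt{\log N/N},\\
\sigma_m^2=\Big\|\sum_{|t-mL|<L}(Y_tY_t^T+Y_t^TY_t)\Big\|_S.
\end{gather*}
\end{lemma}
\begin{IEEEproof}
Index the rows of the standard Gaussian matrix $X=\sqrt M\Theta$ by pairs of a time and a node. For $j=(r,l)$ and $j'=(s,l')$, put $F_{jj'}=T_l^{1/2}Y_{mL+r-s}T_{l'}^{1/2}$. For an $M\times M$ matrix $H$, let $F\circ H$ have blocks $H_{jj'}F_{jj'}$. Then $\cK_m[Y]=N^{-1}F\circ(XX^T)$, which gives the mean.

Let $X'$ be an independent copy of $X$. The matrices $U=(X+X')/\sqrt2$ and $V=(X-X')/\sqrt2$ are independent and standard Gaussian, and $XX^T-X'X'^T=UV^T+VU^T$. By Jensen's inequality,
\begin{equation*}
N\|\Delta_m[Y]\|_{(p)}\le2\|F\circ(UV^T)\|_{(p)}.
\end{equation*}
Given $V$, the rows of $UV^T$ are independent $\mathcal N(0,VV^T)$ vectors. Adding independent centered Gaussian rows of covariance $\|V\|^2I-VV^T$ produces $\|V\|H$, where $H$ is standard Gaussian. By Jensen's inequality again,
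\begin{equation*}
\|F\circ(UV^T)\|_{(p)}\le\|V\|_{(p)}\|F\circ H\|_{(p)}.
\end{equation*}
The usual Gaussian norm bound gives $\|V\|_{(p)}\le\sqrt M+\sqrt N+C\sqrt p\le C\sqrt N$.

We now use \cite[Thm.~1.5]{tropp}: for fixed $n\times n$ matrices $G_k$ and independent standard normal $\gamma_k$,
\begin{equation*}
\Pr\Big\{\Big\|\sum_k\gamma_kG_k\Big\|\ge t\Big\}\le2ne^{-t^2/(2\sigma^2)},
\end{equation*}
where $\sigma^2=\max\{\|\sum G_kG_k^T\|,\|\sum G_k^TG_k\|\}$. For $F\circ H$ both sums are block diagonal. Since $\sum_{l'}T_{l'}=I$, the blocks of the first sum are
\begin{equation*}
\sum_{j'}F_{jj'}F_{jj'}^T=T_l^{1/2}\sum_sY_{mL+r-s}Y_{mL+r-s}^T\,T_l^{1/2}.
\end{equation*}
The second sum is analogous, so $\sigma\le\sigma_m$. As $n=MP\le N^2$, integrating the tail gives $\|F\circ H\|_{(p)}\le C\sigma_m\sqrt{\log N}$.
\end{IEEEproof}

We next build the splitting for Proposition~\ref{energy}, one eigenvalue at a time. Let $\lambda\in[0,1]$ and $a=\lambda^L$. Put $\hat k_0=2a/(1+a)$ and $\hat k_m=a^{|m|}$ for $m\ne0$. Interpolate these values linearly:
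\begin{equation*}
k_t(\lambda)=\sum_{m\in\mathbb Z}\hat k_m\big(1-|t-mL|/L\big)_+.
\end{equation*}
For $\lambda=1$ we have $k_t=1$. For $\lambda<1$, the Fourier series of $(k_t)$ is the Fej\'er kernel times
\begin{equation*}
\frac{1-a^2}{|1-ae^{\mathrm iL\vartheta}|^2}-\frac{1-a}{1+a}\ge0,
\end{equation*}
so $(k_t)$ is positive. For $-1<\lambda<0$, set $k_t(\lambda)=(-1)^tk_t(|\lambda|)$, which is also positive.

Let $y_0=-k_0$, and let $y_t(\lambda)=\lambda^{|t|}-k_t(\lambda)$ for $t\ne0$. Take
\begin{equation*}
Z_t=k_t(W)-J,\qquad Y_t=y_t(W).
\end{equation*}
Then $\Lambda_t=J+Z_t+Y_t$. The sequence $Z$ vanishes on $\phi$ and is positive on every other eigenvector, so it is positive. Moreover,
\begin{equation}\label{diagY}
Y_0=-2|W|^L(I+|W|^L)^{-1},\quad Y_{mL}=0\ \ (m\ne0).
\end{equation}

We claim that for $|t|=jL+r$, with $j\ge0$ and $0<r<L$,
\begin{equation}\label{ybound}
|y_t(\lambda)|\le4(j+1)^{-2}|\lambda|^r,\qquad y_t(1)=0.
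\end{equation}
The second statement is clear, and for the first we may assume $\lambda\ge0$. If $j=0$, it follows from $0\le k_r\le2a\le2\lambda^r$. If $j\ge1$, put $u=r/L$, so that
\begin{equation*}
y_t=-a^j\big(1-u(1-a)-a^u\big).
\end{equation*}
By the binomial series, the bracket equals $\sum_{n\ge2}c_n(1-a)^n$ with $c_n\ge0$ and $\sum c_n=1-u$. Hence $|y_t|\le a^j(1-a)^2$. The maximum of $a^{j-1}(1-a)^2$ on $[0,1]$ is at most $4/(j+1)^2$, and $a\le\lambda^r$. This proves \eqref{ybound}.

Thus $Y_t^2\preceq16(j+1)^{-4}R^{2r}$ for these $t$, and $Y_0^2\preceq4(J+R^{2L})$. The lags in $\sigma_m$ have $j\in\{|m|-1,|m|\}$, so $\sigma_m\le C\sqrt g\,(1+|m|)^{-2}$. Apply Lemma~\ref{conc}, Minkowski's inequality and \eqref{markov} to $\sum_m\|\Delta_m[Y]\|$. Together with \eqref{diagY}, they give
\begin{equation*}
\sum_m\|\cK_m[Y]\|\le2\beta+C\sqrt{g\log N/N}
\end{equation*}
with probability at least $1-N^{-8}$. Proposition~\ref{energy} completes the proof.

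\section{Proof of Theorem~\ref{main}(b)}

The matrix $\Gamma$ need not be normal, so we compare traces of powers with those of a symmetric matrix.

\emph{Step 1: the random event.} Take $Y_t=W^t$ for $t\ge1$ and $Y_t=0$ otherwise, and omit $[Y]$ from the notation. Since $W^{2t}$ decreases in $t$, we have $\sigma_j^2\le4h$ for all $j$. Let $m$ be the least even integer with $m\ge12\log N/\tau$. By \eqref{gh}, $\tau\ge N^{-1/2}$, so $m\le14\log N/\tau\le14N$. By Lemma~\ref{conc} and \eqref{markov}, outside an event of probability $15N^{-7}$,
\begin{equation*}
\frac2\beta\max_{0\le j\le m}\|\Delta_j\|\le\eta:=\frac{C_1}\beta\sqrt{\frac{h\log N}N}.
\end{equation*}
This failure probability and the one in part (a) sum to less than $N^{-2}$. Choose the constant in $\tau$ so large that $\tau^2\ge672\,\eta\log N$. The rest of the proof is deterministic. Fix $\omega$ with $1+\tau\le\omega\beta\le2$.

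\emph{Step 2: a symmetric matrix.} Let $n=MP$, and define the $n\times n$ matrices
\begin{gather*}
V=I_M\otimes W^L,\qquad G=I_L\otimes\diag\{(W^L)^{1/2}T_l^{1/2}\}_l,\\
D=V-\omega GG^T.
\end{gather*}
Then $\E\cK_0=0$, and $\E\cK_j=G^TV^{j-1}G$ for $j\ge1$. Also $\omega\|G\|^2=\omega\|W^L\|_S\le2\omega\beta\le4$.

With $s=\omega\beta\ge1$ we have $(sI+V)^{-1}\succeq s^{-1}(I+V)^{-1}$, so $\omega\|G^T(sI+V)^{-1}G\|\ge1$. Therefore $sI+D$ is not positive definite, and $\|D\|\ge1+\tau$. Put $\varrho=(\tr D^m/n)^{1/m}$. Using $1+\tau\ge e^{\tau/2}$ and $n\le N^2$, we obtain
\begin{equation}\label{rho}
\tr D^m\ge N^6,\qquad\varrho\ge e^{\tau/2-\tau/6}\ge1+\tau/3.
\end{equation}

\emph{Step 3: a determinant identity.} Let $\mathcal O=\col\{B_r\cW^r\}_{r<L}$, and let $\mathcal C$ be the block row with blocks $\cW^{L-s}B_s^T$, $s<L$. By \eqref{unroll},
\begin{equation*}
\Gamma=\cW^L-\omega\,\mathcal C(I+\omega\cK_0)^{-1}\mathcal O.
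\end{equation*}
The matrix $\cK_0$ is strictly block lower triangular, and $\mathcal O\cW^{(j-1)L}\mathcal C=\cK_j$ for $j\ge1$. For small $|z|$, Sylvester's determinant identity therefore gives
\begin{equation*}
\det(I-z\Gamma)=\det(I-z\cW^L)\det\Big(I+\omega\sum_{j\ge0}z^j\cK_j\Big).
\end{equation*}
The mean of the last matrix is $F(z)=I+\omega zG^T(I-zV)^{-1}G$. It satisfies
\begin{align*}
\det F(z)&=\det(I-zD)/\det(I-zV),\\
F(z)^{-1}&=I-\omega zG^T(I-zD)^{-1}G.
\end{align*}
With $X(z)=F(z)^{-1}\sum_{j\ge0}z^j\omega\Delta_j$, it follows that
\begin{align*}
\det(I-z\Gamma)={}&\det(I-zW^L)^{N-M}\\
&\times\det(I-zD)\det(I+X(z)).
\end{align*}
Since $\|X(0)\|\le\eta<1$, we may expand the logarithms near $z=0$. Comparing coefficients of $z^m$ gives
\begin{align*}
\tr\Gamma^m&=(N-M)\tr W^{Lm}+\tr D^m+\mathcal E,\\
\mathcal E&=m\sum_{k\ge1}\frac{(-1)^k}k[z^m]\tr X(z)^k.
\end{align*}

\emph{Step 4: the error term.} Let $a_1,\dots,a_k\ge0$ be integers with sum $a\le m$. H\"older's inequality for Schatten norms and the power mean inequality give, for any $n\times n$ matrices $H_i$,
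\begin{equation}\label{holder}
|\tr(D^{a_1}H_1\cdots D^{a_k}H_k)|\le n\varrho^a\prod_i\|H_i\|.
\end{equation}
For $t\le m$, the coefficient of $z^t$ in $X(z)$ is
\begin{equation*}
\omega\Delta_t-\sum_{a=0}^{t-1}(\omega G^TD^aG)(\omega\Delta_{t-1-a}).
\end{equation*}
Expand $[z^m]\tr X^k$ into products of these terms. The total power of $D$ in each product is at most $m$, so \eqref{holder} applies. In the resulting bound, a factor of degree $t$ has total weight at most
\begin{equation*}
\eta\Big(1+4\sum_{a<t}\varrho^a\Big)\le b\varrho^t,\qquad b=\frac{4\eta\varrho}{\varrho-1}\le\frac{16\eta}\tau,
\end{equation*}
where we used \eqref{rho}. Note that $mb\le224\eta\log N/\tau^2\le1/3$. There are $\binom{m+k-1}m$ ways to split the degree $m$ among $k$ factors. Hence
\begin{align*}
|\mathcal E|&\le n\varrho^m\sum_{k\ge1}\frac mk\binom{m+k-1}mb^k\\
&=\big((1-b)^{-m}-1\big)\tr D^m\le\tfrac12\tr D^m.
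\end{align*}
So $\tr\Gamma^m\ge N^6/2>PN$. As $\Gamma$ has $PN$ eigenvalues, $\rho(\Gamma)>1$.

\section{Proof of Theorem~\ref{mix}}

Let $Y_t^+=R^t$ for $t\ge1$ and $Y_t^+=0$ otherwise. Let $Y_0^0=J$ and $Y_t^0=0$ for $t\ne0$. Put
\begin{equation*}
\epsilon'=\sum_{m\ge0}\|\cK_m[Y^+]\|,\quad\epsilon''=\|\Delta_0[Y^0]\|,\quad\epsilon_1=\epsilon'+\frac{\epsilon''}2.
\end{equation*}
Since $c$ is small, $\|R^L\|\le1/2$. The norms of the means of the $\cK_m[Y^+]$ then sum to at most $2\|R^L\|$. For $t=jL+r$ with $1\le r\le L$, we have $R^t(R^t)^T\preceq4^{-j}R^r(R^r)^T$, and likewise in the other order. So $\sigma_m\le C2^{-m}\sqrt g$ for $Y^+$, and $\sigma_0^2\le2g$ for $Y^0$. Lemma~\ref{conc}, Minkowski's inequality and \eqref{markov} give $\epsilon_1\le C\epsilon$ with probability at least $1-N^{-8}$.

For the lower bound, use Proposition~\ref{energy} with $Z=0$ and $Y_t=Y_t^++(Y_{-t}^+)^T-Y_t^0$. We have
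\begin{equation*}
\cK_m[Y]=\cK_m[Y^+]+\cK_{-m}[Y^+]^T-\cK_m[Y^0],
\end{equation*}
so $\sum_m\|\cK_m[Y]\|\le q_{\max}+2\epsilon_1$, as required.

For the upper bound, keep the notation of Appendix A. Start from $f(0)=\phi\otimes\chi$ with $0\ne\chi\in\row\Theta$. By \eqref{unroll},
\begin{equation*}
B_i\cJ f(i)=e(i)+\omega\ell(i),\qquad\ell(i)=\sum_{j<i}B_i\cR^{i-j}b(j),
\end{equation*}
and $\sum_{i<n}\|\ell(i)\|^2\le\epsilon'^2E_n^2$.

Let $Q$ be the orthogonal projection onto the range of $\cT(J)$. The $l$th block of $\cT(J)$ has rank one, range spanned by $T_l^{1/2}\phi$, and norm $q_l$. So $\cT(J)\succeq q_{\min}Q$ and $(I-Q)B_i\cJ=0$. It follows that $(I-Q)e(i)=-\omega(I-Q)\ell(i)$, and hence
\begin{equation*}
\sum_{i<n}\|Qe(i)\|^2\ge(1-\omega^2\epsilon_1^2)E_n^2.
\end{equation*}
Also $B_i\cJ B_i^T\succeq q_{\min}Q-\epsilon''I$. Since $\cJ f(i+1)=\cJ f(i)-\omega\cJ b(i)$, we obtain
\begin{align*}
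&\|\cJ f(n)\|^2-\|f(0)\|^2\\
&=\sum_{i<n}\big(\omega^2e(i)^TB_i\cJ B_i^Te(i)-2\omega e(i)^TB_i\cJ f(i)\big)\\
&\ge2\omega E_n^2\Big[\frac{\omega q_{\min}}2(1-\omega^2\epsilon_1^2)-1-\omega\epsilon_1\Big].
\end{align*}
Write $\omega=2s/q_{\min}$ and $\epsilon_2=\epsilon_1/q_{\min}$. For small $c$ we have $\epsilon_2\le1/32$. If $s\le2$, the bracket equals
\begin{equation*}
s-1-2s\epsilon_2-4s^3\epsilon_2^2\ge s-1-5\epsilon_2.
\end{equation*}
For $1+5\epsilon_2\le s\le2$, therefore, $f(n)$ does not tend to zero, and $\omega$ is not stable. Thus $\omega_{\max}\le2/(q_{\min}-5\epsilon_1)$. If $A$ is doubly stochastic, then $q=\mathbf1/P$, which gives the last assertion.

\section{Proof of Theorem~\ref{barrier}}

Put $X_{il}=Mu_l(i)u_l(i)^T-I$ for $0\le i<L$. These matrices are independent and centered, and
\begin{equation*}
I-\omega B_i^TB_i=\Big(1-\frac\omega N\Big)I-\frac\omega N\sum_lT_l\otimes X_{il}.
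\end{equation*}
Expand $\tr\Gamma$ accordingly. Distinct terms are orthogonal in $L^2$, because some $X_{il}$ occurs in exactly one of them. The terms with a random factor at every time are
\begin{equation*}
(-\omega/N)^L\,t_{\mathbf l}\,\tr(X_{L-1,l_{L-1}}\cdots X_{0,l_0}),
\end{equation*}
where $t_{\mathbf l}=\tr(WT_{l_{L-1}}\cdots WT_{l_0})$.

For $X=X_{il}$ we have $\E X_{ab}X_{a'b'}=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}$, with Kronecker deltas. Write the trace of the product of the $X$'s as a sum over $N^L$ index cycles. All covariances in this sum are nonnegative and all variances are at least one, so its second moment is at least $N^L$.

Next, $\sum_{\mathbf l}t_{\mathbf l}=\tr A^L\ge1$. The product $T_lWT_{l'}$ vanishes unless $(SA^TS^T)_{ll'}>0$, so at most $Pd^L$ of the $t_{\mathbf l}$ are nonzero. By Cauchy--Schwarz, $\sum t_{\mathbf l}^2\ge1/(Pd^L)$. Therefore
\begin{equation}\label{second}
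\E(\tr\Gamma)^2\ge\frac1P\Big(\frac{\omega^2}{dN}\Big)^L.
\end{equation}

We now reveal the rows one time step at a time. Let $H_r$ be the conditional expectation of $(\tr\Gamma)^2$ given the rows at times $0,\dots,r-1$. Given these rows, $H_{r+1}$ is a nonnegative polynomial of degree at most four in the rows at time $r$, and its mean is $H_r$.

The Carbery--Wright inequality \cite[Thm.~8]{cw} states that a nonzero polynomial $F$ of degree at most four in Gaussian variables satisfies $\Pr\{|F|\le t\,\E|F|\}\le C_0t^{1/4}$ for all $t>0$, in any dimension. So all $H_r$ are positive almost surely, and the conditional mean of $(H_{r+1}/H_r)^{-1/8}$ is at most an absolute constant $C_1$. Iterating gives $\E(H_L/H_0)^{-1/8}\le C_1^L$.

By Markov's inequality and \eqref{second}, with probability at least $1-e^{-2L}\ge1-N^{-2}$,
\begin{equation*}
(\tr\Gamma)^2=H_L\ge\frac1P\Big(\frac{\omega^2}{(e^2C_1)^8dN}\Big)^L.
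\end{equation*}
If $\omega^2\ge e^6(e^2C_1)^8dN$, the right side is at least $N^6/P>(PN)^2$. Hence $\rho(\Gamma)>1$.

\section{Proof of Theorem~\ref{recover}}

Put $\varepsilon=\xi+\|v\|$. In this proof, implied constants may depend on the quantities listed in the theorem. Let $\Pi_0$ be the orthogonal projection onto $\ker\Theta$, and set
\begin{equation*}
\chi(i)=\Pi_0\sum_k\pi_k(w_k(i)-x).
\end{equation*}
Then $\phi\otimes\chi(i)$ is the projection of $f(i)$ onto $\phi\otimes\ker\Theta$. This space and its orthogonal complement are invariant under each factor of $\Gamma$. On the complement, $\Gamma$ has spectral radius below one, by stability and $\rho(R)<1$. The forcing in \eqref{rec} is $O(\varepsilon)$. So there is $i_0=O(\log(1/\xi))$ such that
\begin{equation}\label{fast}
\max_k\|w_k(i)-x-\chi(i)\|=O(\varepsilon)\qquad(i\ge i_0).
\end{equation}

Since $A\pi=\pi$ and $\Pi_0u_l(i)=0$, we have
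\begin{equation}\label{slow}
\chi(i+1)=\chi(i)+\mu\xi\,\Pi_0\sum_k\pi_kz_\delta(w_k(i)).
\end{equation}
Each step has length at most $s=\mu\xi\delta\sqrt N$. Hence $\|\chi(i_0)\|\le\|x\|+O(\xi\log(1/\xi))$.

Let $r=w-x$ for any $w$. Off the support of $x$ we have $r_jz_\delta(w_j)\le-\delta|r_j|+\delta^2r_j^2$. On the support we have $r_jz_\delta(w_j)\le\delta|r_j|$. Thus
\begin{equation*}
r^Tz_\delta(w)\le-\delta\big(\|r\|_1-2\sqrt K\|r\|-\delta\|r\|^2\big).
\end{equation*}
Suppose that $i\ge i_0$ and $\|\chi(i)\|\le r_0:=\|x\|+\gamma/(4\delta)$. Take $w=w_k(i)$. By \eqref{fast}, replacing $r$ by $\chi(i)$ changes each side by $O(\varepsilon)$. Since $\|\chi(i)\|_1\ge\kappa\|\chi(i)\|$, we get
\begin{equation*}
\chi(i)^Tz_\delta(w_k(i))\le-\tfrac34\delta\gamma\|\chi(i)\|+O(\varepsilon).
\end{equation*}
Put $\theta=\mu\xi\delta\gamma$. By \eqref{slow}, for some constant $C'$,
\begin{equation*}
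\|\chi(i+1)\|^2\le\|\chi(i)\|^2-\tfrac32\theta\|\chi(i)\|+C'\theta\varepsilon.
\end{equation*}
If $\|\chi(i)\|\ge2C'\varepsilon$, this gives $\|\chi(i+1)\|\le\|\chi(i)\|-\theta/2$. Otherwise $\|\chi(i+1)\|\le2C'\varepsilon+s$.

For small $c_*$, both $\|\chi(i_0)\|$ and $2C'\varepsilon+s$ are at most $r_0$. By induction, for all $i\ge i_0$,
\begin{equation*}
\|\chi(i)\|\le\max\big\{2C'\varepsilon+s,\ \|\chi(i_0)\|-(i-i_0)\theta/2\big\}.
\end{equation*}
If $c_*$ is small and $i\ge3\|x\|/\theta$, then $i\ge i_0$ and the second entry is negative. So $\|\chi(i)\|=O(\varepsilon)$, and \eqref{fast} finishes the proof.

\end{document}
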